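# $L^1$ Data Fitting with a Compact Operator Is Twice Differentiable for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data fitting term $\|Kx-y\|_{L^1}$ is usually treated as a nonsmooth function of $x$. We show that if $K$ is a compact operator from a Hilbert space into $L^2$, then for almost every $y\in L^2$, in the sense of prevalence, this term is twice continuously Fréchet differentiable on the whole space. If the singular values of $K$ are $O(k^{-\beta})$ with $0<\beta<1/2$, then for almost every $y$ it has every order of smoothness below $2/(1-2\beta)$, and this bound is optimal for that class of operators. If $K$ is Hilbert–Schmidt, it is entire for almost every $y$. For noise of fractional Brownian type with index $\theta$ on an $n$-dimensional cube, we determine the critical order of smoothness of the $L^1$ misfit on $H^s$, $s>n/2+\theta$. As a consequence, a damped Newton method for the unsmoothed Tikhonov functional converges globally and superlinearly for almost all data if $K$ is compact, and quadratically if $K$ is Hilbert–Schmidt. Data with purely impulsive noise, which are exact on a set of positive measure, are among the exceptions.

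**Key words.** $L^1$ data fitting, Newton method, regularization by noise, prevalence, local time, mesh independence

**AMS subject classifications.** 65J20, 49M15, 60H50, 60J55

## 1. Introduction

We consider the inverse problem $Kx=y$, where $X$ is a separable real Hilbert space, $\Omega\subset\mathbb R^n$ is a bounded domain, $K:X\to L^2(\Omega)$ is a compact linear operator, and $y\in L^2(\Omega)$ is noisy data. When the noise contains outliers, a standard approximate solution is the minimizer $x_\alpha$ of

$$
(\mathcal P)\qquad \mathcal J_\alpha(x)=\Phi_y(x)+\frac\alpha2\|x\|^2,\qquad \Phi_y(x)=\|Kx-y\|_{L^1},\quad\alpha>0 .
$$

The robustness of this formulation is analyzed in [17, 15]. Its drawback is the kink of the absolute value. Clason, Jin, and Kunisch [6] obtained a superlinearly convergent method in function space by passing to the dual problem, adding an $H^1$ term, and penalizing the pointwise constraints. Clason and Jin [5] used a Huber-type smoothing for nonlinear problems. In both cases the fast convergence concerns a modified problem, and the modification is reduced by continuation. The question remains whether $(\mathcal P)$ itself admits a Newton method in function space.

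We show that for almost all data it does, because $\Phi_y$ is then smooth. Rough data cross the functions $Kx$ so often that integration removes the kink. The main difficulty is that this must hold simultaneously for all $x$ in an infinite-dimensional space, since both $x_\alpha$ and the Newton iterates depend on the data. For $K=I$ it fails for every $y$.

The underlying mechanism is known in probability. The second derivative of $a\mapsto\|a-y\|_{L^1}$, $a\in\mathbb R$, is twice the occupation density of $y$. That rough functions can have smooth and even analytic occupation densities goes back to Berman [2]; see also [12, 18]. Averaging along irregular paths was used to regularize differential equations by Davie [7], Catellier and Gubinelli [3], and Harang and Perkowski [13], and to study compositions with $BV$ functions in [14]. Galeati and Gubinelli [10, 11] formulated such effects in terms of prevalence, a viewpoint that we adopt.

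The closest uniform estimates known to us concern functions of one variable. They are the stability of $\rho$-irregularity under Hölder perturbations, with a loss in the exponent [3, 11], and the bounds of Bass and Burdzy [1] for Brownian local times on Hölder curves. In optimal control, D. Wachsmuth and G. Wachsmuth [21] obtain differentiability of the sign map, and a Newton method, near $C^1$ functions whose gradient does not vanish on their zero set. Noisy residuals do not satisfy this hypothesis. In statistics, it is classical to exploit the smoothness of the *expected* $L^1$ loss [19], whereas our statements concern the functional for a single data set.

The paper contains three results.

First, the decay of the singular values $s_k$ of $K$ gives a sharp guarantee on the smoothness of $\Phi_y$ for almost all $y$ (Theorem 2.1 and Proposition 2.4). Compactness gives two derivatives, $s_k=O(k^{-\beta})$ with $0<\beta<1/2$ gives every order below $2/(1-2\beta)$, and $\sum s_k^2<\infty$ gives an entire function. The last case includes every integral equation of the first kind with a square integrable kernel.

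Second, for fractional Brownian, Matérn, and similar noise of index $\theta\in(0,1)$ on a cube, the critical order of smoothness of the misfit on $H^s$, $s>n/2+\theta$, is almost surely

$$
r_*=2+(n-\theta)\Big(\frac1{2\theta}-\frac1{2s-\theta}\Big)>2 \tag{1.1}
$$

(Theorem 3.1). A somewhat smaller order, which still tends to infinity as $\theta\to0$, persists if arbitrary independent integrable noise, such as impulsive noise, is added.

Third, these differentiability results yield a globally and superlinearly convergent Newton method for $(\mathcal P)$ that requires one linear solve per step (Theorem 4.2). If $K$ maps boundedly into $L^\infty$, its local convergence is mesh independent down to the level of the discretization error (Theorem 4.3).

The constants in these results depend on the data, and purely impulsive noise is not covered; see Remark 2.5.

Section 2 treats almost all data, and section 3 treats Gaussian noise. Section 4 contains the Newton method and consequences for the choice of $\alpha$. In section 5 we apply the results to the test problems of [6]. Two probabilistic estimates are proved in the appendices.

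## 2. Smoothness for almost all data

**2.1. Main result.** We write $B_R$ for the closed ball of radius $R$ about the origin, and $C,c$ for positive constants that may change from line to line.

A functional belongs to $\mathcal C^2$ if it is twice Fréchet differentiable and its second derivative is bounded and uniformly continuous on bounded sets. The letter $r$ always denotes a positive noninteger. A functional belongs to $\mathcal C^r$ if, on every bounded set, its Fréchet derivatives up to order $\lfloor r\rfloor$ exist and are bounded, and the last one is Hölder continuous with exponent $r-\lfloor r\rfloor$. We call $f$ *entire* if it is the sum of its Taylor series at $0$ and $\sum_m R^m\|D^mf(0)\|/m!<\infty$ for every $R$.

A Borel set $G\subset L^2$ is *prevalent* [4, 16] if there is an $L^2$-valued random variable $\zeta$ such that $\mathbb P(y_0+\zeta\in G)=1$ for every $y_0\in L^2$. A property holds for *almost every* $y$ if it holds on such a set. Prevalent sets are dense and stable under countable intersections. In finite dimensions they are the Borel sets of full Lebesgue measure.

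**Theorem 2.1.** *Let $K:X\to L^2(\Omega)$ be compact, with singular values $s_1\ge s_2\ge\cdots$. For almost every $y\in L^2(\Omega)$ the following hold.*

(a) *$\Phi_y\in\mathcal C^2$.*

(b) *If $s_k=O(k^{-\beta})$ with $0<\beta<1/2$, then $\Phi_y\in\mathcal C^r$ for all $r<q_\beta:=2/(1-2\beta)$.*

(c) *If $K$ is Hilbert–Schmidt, then $\Phi_y$ is entire.*

The proof shows that $\Phi_y$ can be approximated extremely well by smoothed functionals belonging to other data.

**2.2. Approximation by smoothed functionals.** We begin with a change of density.

**Lemma 2.2.** *There is $w\in L^2(\Omega)$, $w\ge1$, such that, with $d\nu=w\,dt$ and $Tx=Kx/w$, the operator $T$ is compact into $L^2(\nu)$ in case* (a), *bounded into $L^q(\nu)$ for all $2\le q<q_\beta$ in case* (b), *and bounded into $L^\infty$ in case* (c).

*Proof.* In case (a) take $w=1$. Let $e_k\in L^2$ be the left singular functions of $K$. In case (c) take $w^2=1+\sum_k s_k^2e_k^2$. Then $|Kx|\le w\|x\|$ by the Cauchy–Schwarz inequality.

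In case (b) take $w^2=1+\sum_k e_k^2/(k\log^2(k+1))$, and let $K_j$ be the part of the singular value decomposition with $2^j\le k<2^{j+1}$. For $\|x\|\le1$,

$$
\|K_jx\|_{L^2}\le C2^{-j\beta},\qquad |K_jx|\le C(j+1)2^{j/2-j\beta}w .
$$

Since $w\ge 1$, it follows that

$$
\|K_jx/w\|_{L^q(\nu)}\le\|K_jx/w\|_{L^\infty}^{1-2/q}\|K_jx\|_{L^2}^{2/q}\le C(j+1)2^{j(1/2-1/q-\beta)} .
$$

This is summable in $j$ for $q<q_\beta$. ∎

With a standard normal variable $N$, define for $j\ge0$ and $z\in L^1(\nu)$

$$
\psi_j(a)=\mathbb E|a+2^{-j}N|,\qquad \Psi_{j,z}(x)=\int_\Omega\psi_j(Tx-z)\,d\nu .
$$

Fix nonintegers $2<r_j\uparrow q_\beta$ in case (b). In the three cases, respectively, let $\|f\|_j$ denote

$$
\|f\|_{C^2(B_j)},\qquad \|f\|_{C^{r_j}(B_j)},\qquad \sum_{m\ge0}\frac{j^m}{m!}\|D^mf(0)\| .
$$

**Lemma 2.3.** *Every $\Psi_{j,z}$ has the smoothness asserted in Theorem 2.1. Moreover, there are numbers $\varepsilon_j\downarrow0$, $j\ge1$, such that for all $z,z'\in L^1(\nu)$ the function $f=\Psi_{j+1,z'}-\Psi_{j,z}$ satisfies*

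$$
\sup_{B_{j+1}}|f|\le2\varepsilon_j\quad\Longrightarrow\quad\|f\|_j\le2^{-j}.
$$

*Proof.* We have $|\psi_j'|\le1$, and $\psi_j''$ is twice a Gaussian density. Fourier inversion gives $\|\psi_j^{(m)}\|_\infty\le C2^{jm}\sqrt{m!}$ for $m\ge1$. If $T$ maps into $L^q(\nu)$ and $1\le m\le q$, dominated convergence yields the Gâteaux derivatives

$$
D^m\Psi_{j,z}(x)[h_1,\dots,h_m]=\int\psi_j^{(m)}(Tx-z)\,Th_1\cdots Th_m\,d\nu .
$$

These have bounds and moduli of continuity independent of $x$ and $z$, as we now check. In particular, they are Fréchet derivatives.

In case (a), for $\|h\|\le1$ and $M>0$,

$$
\big|(D^2\Psi_{j,z}(x)-D^2\Psi_{j,z}(x'))[h,h]\big|\le C_jM^2\|x-x'\|+C_j\int_{\{|Th|>M\}}|Th|^2\,d\nu .
$$

By compactness of $T$, the last integral tends to zero uniformly in $h$ as $M\to\infty$. In case (b), let $q=m+\gamma<q_\beta$ with $0<\gamma<1$. The estimate $|\psi_j^{(m)}(a)-\psi_j^{(m)}(a')|\le C_j|a-a'|^\gamma$ and Hölder's inequality show that $D^m\Psi_{j,z}$ is $\gamma$-Hölder. In case (c), we have $\|D^m\Psi_{j,z}(x)\|\le C_j^m\sqrt{m!}$ for all $x$ and $m\ge1$, so $\Psi_{j,z}$ is entire.

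Now let $\omega$ be a modulus of continuity of $D^mf$. Comparing with an $m$th order difference quotient gives, for $x\in B_j$, $\|h\|\le1$, and $0<\tau\le1/m$,

$$
|D^mf(x)[h,\dots,h]|\le(2/\tau)^m\sup_{B_{j+1}}|f|+\omega(m\tau).
$$

By polarization, $D^mf$ therefore tends to zero on $B_j$ as $\sup_{B_{j+1}}|f|\to0$, uniformly in $z,z'$. This proves the implication in case (a). In case (b) we interpolate with the Hölder bound for some $q\in(r_j,q_\beta)$ having the same integer part as $r_j$. In case (c) the tail of the series defining $\|f\|_j$ is small uniformly in $z,z'$, so only finitely many derivatives need to be made small. ∎

*Proof of Theorem 2.1.* We treat the three cases in parallel. Let $U_j$ be the set of $y\in L^2$ for which some $z\in L^1(\nu)$ satisfies

$$
\sup_{B_{j+1}}|\Phi_y-\Psi_{j,z}|<\varepsilon_j .
$$

Since $|\Phi_y-\Phi_{y'}|\le\|y-y'\|_{L^1}$, the set $U_j$ is open. Hence $G=\bigcup_J\bigcap_{j\ge J}U_j$ is a Borel set. For $y\in G$ there are $J$ and $z_j$ with

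$$
\Phi_y=\Psi_{J,z_J}+\sum_{j\ge J}(\Psi_{j+1,z_{j+1}}-\Psi_{j,z_j}).
$$

By Lemma 2.3 the $j$th summand has $\|\cdot\|_j$-norm at most $2^{-j}$. Thus $\Phi_y$ has the asserted smoothness, and it remains to show that $G$ is prevalent.

For $j\ge1$, partition $\Omega$ into finitely many cells of $\nu$-measure at most $\kappa_j$, where $\kappa_j$ is chosen below. Let $\xi_j$ be constant on each cell, with independent centered normal values of variance $3\cdot4^{-j}$, independently for different $j$. The series $\zeta=w\sum_j\xi_j$ converges almost surely in $L^2$. Given $y_0\in L^2$, put

$$
z_j=y_0/w+\sum_{i\le j}\xi_i,\qquad E_j=\Psi_{j,z_j}-\Psi_{j-1,z_{j-1}} .
$$

The variances were chosen so that $\mathbb E\psi_j(a-\xi_j(t))=\psi_{j-1}(a)$. Conditionally on $z_{j-1}$, the variable $E_j(x)$ is therefore a sum of independent centered terms, one for each cell. As $\psi_j$ is $1$-Lipschitz, we obtain

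$$
\mathbb E\,E_j(x)^2\le\kappa_j\nu(\Omega),\qquad |E_j(x)-E_j(x')|\le2\|K(x-x')\|_{L^1}.
$$

The set $K(B_j)$ is totally bounded in $L^1$. By Chebyshev's inequality on a finite net, we can choose $\kappa_j$, *independently of $y_0$*, so that

$$
\mathbb P\Big(\sup_{B_j}|E_j|>2^{-j}\varepsilon_j\Big)\le2^{-j}.
$$

Let $y=y_0+\zeta$. Almost surely $\Psi_{j,z_j}\to\Phi_y$ pointwise. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$
\sup_{B_{j+1}}|\Phi_y-\Psi_{j,z_j}|\le\sum_{i>j}2^{-i}\varepsilon_i<\varepsilon_j .
$$

Hence $y\in G$ almost surely. ∎

**2.3. Optimality.** The exponents in Theorem 2.1(a) and (b) cannot be raised, even for a single $y$.

**Proposition 2.4.** *Let $X=L^2(0,1)$, $\Omega=(0,1)$, and $0\le\beta<1/2$. There is a compact $K$ with $s_k=O(k^{-\beta})$ such that, for every $y$ and every $r>2/(1-2\beta)$, the functional $\Phi_y$ is not of class $C^r$ on any ball. For $K=I$ and every $y$, it is not of class $C^2$ on any ball.*

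*Proof.* Let $K$ fix the constants and multiply the Haar functions of level $j$ by $\sigma_j=2^{-j\beta}/(j+1)$. Fix $x$ and $y$, and set $M=\|Kx-y\|_{L^1}$. For each $j$ there is a dyadic interval $I$ of length $2^{-j}$ with $\int_I|Kx-y|\le M2^{-j}$. Let $h$ be its normalized Haar function. Then

$$
\Big|\Phi_y(x+\tau h)-\int_{\Omega\setminus I}|Kx-y|-2^{-j/2}\sigma_j|\tau|\Big|\le M2^{-j}\qquad(\tau\in\mathbb R).
$$

The central difference of order $2m$ of $|\cdot|$ at $0$, with unit step, has modulus $2\binom{2m-2}{m-1}\neq0$. Choose the step $\tau_j=A2^{-j/2}/\sigma_j$ with $A=A(m,M)$ large. Then the corresponding difference of $\tau\mapsto\Phi_y(x+\tau h)$ has modulus at least $2^{-j}$.

If $\Phi_y$ is $C^r$ near $x$ and $2m>r$, this difference is $O(\tau_j^r)$. Hence $r(1/2-\beta)\le1$. For $K=I$ we have $\sigma_j=1$. Continuity of the second derivative would make the fourth difference $o(\tau_j^2)=o(2^{-j})$, a contradiction. ∎

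*Remark 2.5.* Suppose that $y=Kx^\dagger$ on a set of positive measure on which some $Kh$ does not vanish. Then $\Phi_y$ has a kink at $x^\dagger$. Data with purely impulsive noise are thus exceptional, and for $K\ne0$ the exceptional data are dense. In particular, the bounds on the derivatives of $\Phi_y$ cannot be locally uniform in $y$.

## 3. Smoothness under Gaussian noise

**3.1. The critical exponent.** The noise $\zeta$ above was adapted to $K$. We now turn to standard noise models. Let $\Omega=(0,1)^n$ and $0<\theta<1$. Let $\xi$ be a continuous centered Gaussian field on $\overline\Omega$, and set $V(t,t')=\mathbb E|\xi(t)-\xi(t')|^2$. We assume that, for all points and all $m\ge1$,

$$
V(t,t')\le C|t-t'|^{2\theta},\qquad \operatorname{Var}\big(\xi(t)\mid\xi(t_1),\dots,\xi(t_m)\big)\ge c\min_i|t-t_i|^{2\theta}. \tag{3.1}
$$

The second condition is strong local nondeterminism. Both conditions hold for Matérn fields of smoothness $\theta$ and for fractional Brownian fields of Hurst index $\theta$ pinned at a point outside $\overline\Omega$, with any positive amplitude [18, 22]. In these examples $V$ is smooth off the diagonal.

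**Theorem 3.1.** *Assume (3.1) and $s>n/2+\theta$. Let $\Phi(u)=\|u-\xi\|_{L^1}$ for $u\in H^s(\Omega)$, and let $r_*$ be given by (1.1).*

(a) *Almost surely, $\Phi\in\mathcal C^r$ for all $r<r_*$.*

(b) *For each fixed $y_0\in L^1(\Omega)$, almost surely $u\mapsto\|u-y_0-\xi\|_{L^1}$ belongs to $\mathcal C^r$ on $H^s(\Omega)$ for all*

$$
r<r_0:=2+\frac{n-\theta}{2\theta}-\frac{n+\theta}{2s}.
$$

(c) *Suppose in addition that $V$ is $C^2$ off the diagonal of $\overline\Omega\times\overline\Omega$. Almost surely, for every $r>r_*$ and every $u_0\in H^s$ such that $u_0-\xi$ has a zero in $\overline\Omega$, the functional $\Phi$ is not of class $C^r$ on any ball about $u_0$.*

Near all other $u_0$ the functional $\Phi$ is affine. If $K:X\to H^s$ is bounded, part (a) applies to $\Phi_y$ with $y=Kx^\dagger+\xi$. By conditioning, part (b) allows any further integrable noise that is independent of $\xi$.

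**3.2. Uniform averaging estimates.** Throughout this section $\delta$ runs through $1,\frac12,\frac14,\dots$, and

$$
d=n-\theta,\qquad\mu=s-\frac\theta2,\qquad\ell=\delta^{1/\theta},\qquad A(L)=\ell^n(L/\ell)^{d/2}.
$$

Note that $\mu-d/2=s-n/2>0$, that $\mu>\theta$, and that

$$
L^{-d}A(L)=\delta^{r_*-1}\quad\text{for }L=\delta^{1/\mu}. \tag{3.2}
$$

Fix $\gamma$ with $\theta<\gamma<\min(1,s-n/2)$, so that $H^s\subset C^\gamma$. Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transform has compact support in $\mathbb R\setminus\{0\}$.

We write $f\prec g$ if, almost surely, for every $\eta>0$ there is a finite $C$ such that $f\le C\delta^{-\eta}g$ for all $\delta$ and all indicated parameters. Constants in almost sure statements may depend on the realization.

**Lemma 3.2.** *Let $\psi\in\mathcal S_0$, let $Q\subset\overline\Omega$ be a cube of side $L\in[\ell,1]$, and let $v,\phi$ be deterministic measurable functions with $|\phi|\le1$. For all $\eta,p>0$, each of the inequalities*

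$$
\Big|\int_Q\phi\,\psi\Big(\frac{v-\xi}\delta\Big)\Big|\le\delta^{-\eta}A(L),\qquad \big|\{t\in Q:|v-\xi|\le\delta\}\big|\le\delta^{1-\eta}L^d
$$

*fails with probability at most $C\delta^p$, where $C$ is independent of $\delta,Q,v,\phi$.*

The proof is given in Appendix A. By the Borel–Cantelli lemma, these bounds hold in the sense of $\prec$ simultaneously for $\delta^{-O(1)}$ choices of $(Q,v,\phi)$. Changing $v$ and $\phi$ by $\delta\ell^n$ in the supremum norm changes the integral by at most $C\ell^n\le CA(L)$. The first bound therefore extends to bounded families of fixed finite dimension.

In particular, for fixed $y_0$ and $R$,

$$
\Big|\int_QW\,\psi\Big(\frac{P-y_0-\xi}\delta\Big)\Big|\prec A(L)\,\|W\|_{L^\infty(Q)} \tag{3.3}
$$

for all dyadic cubes $Q$ of side $L\ge\ell$ and all polynomials $P,W$ of degree at most $2s$ with $\|P\|_{L^\infty(Q)}\le R$. Since $\xi$ is bounded, the second bound, applied with constants $v\in\delta\mathbb Z$, gives

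$$
\big|\{t\in Q:|\xi(t)-b|\le\varepsilon\}\big|\prec\varepsilon L^d\qquad(b\in\mathbb R,\ \varepsilon\ge\delta) \tag{3.4}
$$

for the same cubes.

Given $u$ and $\eta>0$, call a dyadic cube $Q$ of side $L\ge\ell$ *active* if $\inf_Q|u-\xi|\le\delta^{-\eta}L^\theta$. The next lemma shows that no $u$ in a ball of $H^s$ can follow the noise on many cubes, even if $u$ is chosen with knowledge of $\xi$.

**Lemma 3.3.** *For each $\kappa>0$ there is $\eta>0$ such that, almost surely, the number of active cubes of side $L$ is at most $C\delta^{-\kappa}L^{-d}$, uniformly in $\delta$, $L\ge\ell$, and $\|u\|_{H^s}\le R$.*

*Proof.* Let $M(L)$ be $L^d$ times this number, and let $L'$ be the smallest dyadic number with $L'\ge L^{\theta/\gamma}$. Every active cube $Q$ of side $L$ lies in an active cube $Q'$ of side $L'$.

The oscillation of $u$ on $Q'$ is at most $CL^\theta$. By Kolmogorov's criterion, $\xi$ is Hölder continuous of every order below $\theta$, so its oscillation on $Q$ is at most $C\delta^{-\eta}L^\theta$. If $t'$ is the center of $Q'$, it follows that $|\xi-u(t')|\le C\delta^{-\eta}L^\theta$ on all of $Q$.

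By (3.4), the cube $Q'$ contains at most $C\delta^{-2\eta}(L'/L)^d$ such cubes $Q$. Thus $M(L)\le C\delta^{-2\eta}M(L')$. After $k$ repetitions we reach a side length $L''\ge\ell^{(\theta/\gamma)^k}$, where we use the trivial bound $M(L'')\le(L'')^{-\theta}$. This gives

$$
M(L)\le C\delta^{-2k\eta-(\theta/\gamma)^k}.
$$

Choose first $k$ large and then $\eta$ small. ∎

The following telescoping argument is in the spirit of the chaining and sewing arguments of [7, 3]. Here it uses local polynomials and is restricted to the active cubes.

**Proposition 3.4.** *For $\psi\in\mathcal S_0$, fixed $y_0\in L^1$, and uniformly in $\|u\|_{H^s},\|v\|_{H^s}\le R$,*

$$
\Big|\int_\Omega v\,\psi\Big(\frac{u-\xi}\delta\Big)\Big|\prec\delta^{r_*-1},\qquad \Big|\int_\Omega v\,\psi\Big(\frac{u-y_0-\xi}\delta\Big)\Big|\prec\delta^{r_0-1}.
$$

*Proof.* We may assume that $\delta$ is small. By the Bramble–Hilbert lemma [9], Sobolev embedding, and scaling, each dyadic cube $Q$ of side $L$ carries a polynomial $u_Q$ of degree less than $s$ with

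$$
\|u-u_Q\|_{L^\infty(Q)}\le CL^{s-n/2}|u|_{H^s(Q)}.
$$

Define $v_Q$ in the same way. With $\hat Q$ the parent of $Q$, put $a_Q=L^{s-n/2}(|u|_{H^s(\hat Q)}+|v|_{H^s(\hat Q)})$. Summing over the cubes of side $L$, we have

$$
\sum_Qa_Q^2\le CL^{2s-n},\qquad\text{and in particular}\quad a_Q\le CL^\theta . \tag{3.5}
$$

Let $I_L=\sum_Q\int_Qv_Q\,\psi((u_Q-\xi)/\delta)$, again summed over the cubes of side $L$. By (3.3), $|I_1|\prec A(1)$. The contribution of $Q$ to $I_L-I_{2L}$ satisfies

$$
\Big|\int_Q v_Q\,\psi\Big(\frac{u_Q-\xi}\delta\Big)-v_{\hat Q}\,\psi\Big(\frac{u_{\hat Q}-\xi}\delta\Big)\Big|\prec A(L)\min(1,a_Q/\delta). \tag{3.6}
$$

The first bound in the minimum is (3.3) applied to each term. For the second, differentiate along the segment from $(u_{\hat Q},v_{\hat Q})$ to $(u_Q,v_Q)$ and apply (3.3) to $\psi$ and $\psi'$.

At the finest scale $L\in[\ell,2\ell)$, the error made on $Q$ by replacing $(u,v)$ with $(u_Q,v_Q)$ also obeys the bound in (3.6). This follows from a pointwise estimate, because $L^n\le CA(L)$ at that scale.

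Fix $\kappa>0$ and take $\eta$ from Lemma 3.3. On inactive cubes, (3.5) shows that all arguments of $\psi$ above have modulus at least $\frac12\delta^{-\eta}$. These cubes contribute $O(\delta^p)$ for every $p$. For the active cubes, Lemma 3.3, (3.5), and the Cauchy–Schwarz inequality give

$$
A(L)\sum_{Q\text{ active}}\min(1,a_Q/\delta)\le C\delta^{-\kappa}A(L)L^{-d}\min(1,L^\mu/\delta).
$$

Since $\mu>d/2$, the right-hand side is largest at $L=\delta^{1/\mu}$. There are $O(\log(1/\delta))$ scales and $\kappa$ is arbitrary, so (3.2) proves the first assertion.

For the second, replace $\xi$ by $y_0+\xi$ and sum (3.6) over all cubes. This gives $CA(L)L^{-n}\min(1,L^s/\delta)$ at scale $L$. Since $s>(n+\theta)/2$, this quantity is largest at $L=\delta^{1/s}$, where it equals $C\delta^{r_0-1}$. ∎

*Proof of Theorem 3.1*(a), (b). Let $\rho$ be a real even Schwartz function whose Fourier transform is compactly supported and equal to $1$ near $0$. Set $\rho_\delta=\rho(\cdot/\delta)/\delta$. Then $\psi=|\cdot|*(\rho_{1/2}-\rho)$ belongs to $\mathcal S_0$, and

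$$
|a|=(|\cdot|*\rho)(a)+\sum_\delta\delta\,\psi(a/\delta)
$$

uniformly in $a$. The first term has bounded derivatives of all positive orders and contributes a smooth functional on $H^s\subset L^\infty$. For $f_\delta(u)=\delta\int\psi((u-\xi)/\delta)$ we have

$$
D^mf_\delta(u)[h_1,\dots,h_m]=\delta^{1-m}\int h_1\cdots h_m\,\psi^{(m)}\Big(\frac{u-\xi}\delta\Big).
$$

Since $H^s$ is an algebra, Proposition 3.4 yields $\sup_{B_R}\|D^mf_\delta\|\prec\delta^{r_*-m}$ for every $m\ge0$. Interpolation between consecutive integers gives $\|f_\delta\|_{C^r(B_R)}\prec\delta^{r_*-r}$, which is summable for $r<r_*$. Taking $R\in\mathbb N$ proves (a). The second estimate of Proposition 3.4 gives (b) in the same way. ∎

**3.3. Optimality.** To prove (c), we construct a small perturbation of $u$ that aligns the random fluctuations on many cubes.

Fix $0\ne\psi\in\mathcal S_0$ and $0\ne\phi\in C_c^\infty((0,1)^n)$ with $0\le\phi\le1$. Let $\phi_Q$ be the copy of $\phi$ rescaled to the cube $Q$. Let $L$ be the dyadic number with $L\le\delta^{1/\mu}<2L$. Since $\mu>\theta$, we have $\ell/L\to0$. For a deterministic $u\in H^s$ and a dyadic cube $\Omega_0\subset\overline\Omega$, let $Z(b)$ be the vector with entries

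$$
Z_Q(b)=\int\phi_Q\,\psi'\Big(\frac{u+b-\xi}\delta\Big),\qquad b\in\mathbb R,
$$

where $Q$ runs through the dyadic cubes of side $L$ in $\Omega_0$. We write $|Z(b)|$ for its Euclidean norm.

**Lemma 3.5.** *Under the assumptions of Theorem 3.1*(c), *there is $c>0$ such that, almost surely, $\int_{\mathbb R}|Z(b)|^2\,db\ge c\,\delta\ell^n$ for infinitely many $\delta$.*

This is proved in Appendix B. The net argument following Lemma 3.2 also gives

$$
\Big|\int\phi_Q^2\,\psi''\Big(\frac{u+b+b'\phi_Q-\xi}\delta\Big)\Big|\prec A(L)\qquad(|b|,|b'|\le1). \tag{3.7}
$$

*Proof of Theorem 3.1*(c). Almost surely, Lemma 3.5 and (3.7) hold for all dyadic $\Omega_0$ and all $u$ in a fixed countable dense subset of $H^s$. Fix such a realization. Suppose that $u_0-\xi$ has a zero and that $\Phi$ is $C^r$, $r>2$, on the ball of radius $\varrho\le1$ about $u_0$. Put $b_0=\varrho/8$. Choose $u$ in the dense subset and $\Omega_0$ so that $\|u-u_0\|_{H^s}\le\varrho/3$ and $|u-\xi|\le b_0/2$ on $\Omega_0$.

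The part of the integral in Lemma 3.5 with $|b|>b_0$ is $O(\delta^p)$ for every $p$. Hence, for infinitely many $\delta$, there is $b\in[-b_0,b_0]$ with

$$
|Z(b)|\ge c(\delta\ell^n)^{1/2}=cL^{-d/2}A(L).
$$

Fix $\kappa>0$ and set

$$
v=\sum_Qm_Q\phi_Q,\qquad m=\delta^\kappa L^{s-n/2}\frac{Z(b)}{|Z(b)|}.
$$

Then $\|v\|_{H^s}\le CL^{n/2-s}|m|=C\delta^\kappa$. For integer orders this follows from the disjointness of the supports, and for the others by interpolation. Moreover, $|m|$ is comparable to $\delta^{1+\kappa}L^{-d/2}$.

Let $\Gamma(u')=\int\psi((u'-\xi)/\delta)$. Taylor expansion on each cube, (3.7), and (3.2) give, for infinitely many $\delta$,

$$
\begin{aligned}
\Gamma(u+b+v)-\Gamma(u+b)&\ge\delta^{-1}|m||Z(b)|-C\delta^{-2-\kappa/2}|m|^2A(L)\\
&\ge(c\delta^\kappa-C\delta^{3\kappa/2})L^{-d}A(L)\ \ge\ c\,\delta^{r_*-1+\kappa}.
\end{aligned} \tag{3.8}
$$

On the other hand, two integrations by parts show that

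$$
\Gamma(u')=\frac1{2\delta^2}\int_{\mathbb R}\psi''(a/\delta)\,\Phi(u'-a)\,da .
$$

Let $u'$ be $u+b$ or $u+b+v$, with $\delta$ small. The function $a\mapsto\Phi(u'-a)$ differs from its Taylor polynomial of degree $\lfloor r\rfloor$ at $0$ by at most $C|a|^r$. For $|a|\le b_0$ this is the assumed smoothness, and for larger $|a|$ it follows from Lipschitz continuity. All moments of $\psi''$ vanish, so $|\Gamma(u')|\le C\delta^{r-1}$. Comparison with (3.8) gives $r\le r_*+\kappa$, and $\kappa$ is arbitrary. ∎

## 4. Solution by Newton's method

**4.1. The iteration.** We return to a general domain $\Omega$ and call $y$ *regular* if

$$
\Phi_y(x,a):=\|Kx+a-y\|_{L^1}
$$

belongs to $\mathcal C^2$ on $X\times\mathbb R$. The operator $(x,a)\mapsto Kx+a$ is a rank-one modification of $K$ and inherits each hypothesis of Theorem 2.1. Hence almost every $y$ is regular, with the additional smoothness stated there. If $K$ maps boundedly into $H^s$, the data of Theorem 3.1(a) are almost surely regular, and so are those of part (b) when $r_0>2$.

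Below, $\omega$ denotes a nondecreasing modulus of continuity of $D^2\Phi_y$ on a sufficiently large ball of $X\times\mathbb R$. The Hessian need not be evaluated, because its average over $a$ is explicit.

**Lemma 4.1.** *Let $y$ be regular. Uniformly for $(x,a)$ in bounded sets and $0<\varepsilon\le1$,*

$$
|\{|Kx+a-y|\le\varepsilon\}|\le C\varepsilon . \tag{4.1}
$$

*Moreover, $\nabla\mathcal J_\alpha(x)=K^*\operatorname{sign}(Kx-y)+\alpha x$, and*

$$
\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon\nabla_x^2\Phi_y(x,a)\,da=\frac1\varepsilon K^*\chi_{\{|Kx-y|<\varepsilon\}}K . \tag{4.2}
$$

*Proof.* The one-sided derivatives of $\Phi_y(x,\cdot)$ at $a$ differ by $2|\{Kx+a=y\}|$, so all these sets are null. Dominated convergence gives the gradient. It also shows that the left-hand side of (4.1) equals $\frac12[\partial_a\Phi_y(x,a+\varepsilon)-\partial_a\Phi_y(x,a-\varepsilon)]$, which proves (4.1).

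The average of $\nabla_x\Phi_y(x,a)$ over $|a|\le\varepsilon$ is $K^*\max(-1,\min(1,(Kx-y)/\varepsilon))$. Since $\{|Kx-y|=\varepsilon\}$ is null, we may differentiate in any direction by dominated convergence. This gives (4.2). ∎

The right-hand side of (4.2) has the form of the active set operator in [5] and of Powell's Hessian estimator in quantile regression [20]. We combine it with the exact gradient.

**Algorithm 1.** Newton method for $(\mathcal P)$. Choose $x^0\in X$, and for $k=0,1,\dots$ do the following.

1. Set $g_k=K^*\operatorname{sign}(Kx^k-y)+\alpha x^k$. Stop if $g_k=0$.
2. Set $\varepsilon_k=\min(1,\|g_k\|)$ and $M_k=\alpha I+\varepsilon_k^{-1}K^*\chi_{\{|Kx^k-y|<\varepsilon_k\}}K$.
3. Solve $M_kh_k=-g_k$.
4. Set $x^{k+1}=x^k+t_kh_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\mathcal J_\alpha(x^k+th_k)\le\mathcal J_\alpha(x^k)+\frac t4\langle g_k,h_k\rangle$.

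**Theorem 4.2.** *Let $y$ be regular. For every $\alpha>0$ and every $x^0$, Algorithm 1 either stops at $x_\alpha$ or converges to it. In the latter case, for all large $k$ we have $t_k=1$, and $e_k=\|x^k-x_\alpha\|$ satisfies*

$$
e_{k+1}\le\alpha^{-1}\omega(Ce_k)\,e_k .
$$

*In particular, for compact $K$ and almost every $y$ the convergence is superlinear. It is quadratic for almost every $y$ if $s_k=O(k^{-\beta})$ for some $\beta>1/6$, and hence if $K$ is Hilbert–Schmidt.*

*Proof.* The iterates stay in a bounded level set, and $\|h_k\|\le\|g_k\|/\alpha$. Thus all trial points lie in a fixed ball. On this ball $\nabla^2\mathcal J_\alpha$ and, by (4.2), the operators $M_k$ lie between $\alpha I$ and $\Lambda I$ for some $\Lambda$.

The test in step 4 therefore holds for all $t\le\alpha/\Lambda$, and each step decreases $\mathcal J_\alpha$ by at least $c\|g_k\|^2$. Hence $g_k\to0$. Since $\alpha e_k\le\|g_k\|\le\Lambda e_k$, also $e_k\to0$.

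By (4.2), $\|M_k-\nabla^2\mathcal J_\alpha(x^k)\|\le\omega(\varepsilon_k)\to0$. Consequently,

$$
\mathcal J_\alpha(x^k+h_k)-\mathcal J_\alpha(x^k)=\tfrac12\langle g_k,h_k\rangle+o(\|h_k\|^2).
$$

As $\langle g_k,h_k\rangle\le-\alpha\|h_k\|^2$, the full step is eventually accepted.

Let $\bar M_k$ be the mean of $\nabla^2\mathcal J_\alpha$ over the segment from $x_\alpha$ to $x^k$. Then $g_k=\bar M_k(x^k-x_\alpha)$, so

$$
x^k+h_k-x_\alpha=M_k^{-1}(M_k-\bar M_k)(x^k-x_\alpha),\qquad\|M_k-\bar M_k\|\le\omega(e_k+\varepsilon_k).
$$

This proves the estimate. Finally, $q_\beta>3$ for $1/6<\beta<1/2$, so Theorem 2.1(b) allows $\omega(t)=Ct$. ∎

More generally, if $\Phi_y(\cdot,\cdot)\in\mathcal C^r$ with $r>2$, the order of convergence is at least $\min(2,r-1)$.

**4.2. Mesh independence.** A discretized $L^1$ term is piecewise linear. Nevertheless, the fast convergence persists down to the level of the discretization error.

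**Theorem 4.3.** *Let $K:X\to L^\infty$ be bounded, let $y$ be regular, and fix $\alpha,R>0$. Suppose that $0<\tau\le1$ and*

$$
\|\tilde K-K\|_{\mathcal L(X,L^\infty)}\le\tau,\qquad|\{|\tilde y-y|>\tau\}|\le\tau .
$$

*Let $e=\|x-x_\alpha\|\le R$, and let $x^+$ be the result of a full step of Algorithm 1 for $(\tilde K,\tilde y)$ from $x$, with $\operatorname{sign}0=0$ and $x^+=x$ if the algorithm stops. Then*

$$
\|x^+-x_\alpha\|\le C\big(\omega(Ce)\,e+\tau\big),
$$

*where $C$ is independent of $\tilde K,\tilde y,\tau$, and $x$.*

*Proof.* The residuals $Kx-y$ and $\tilde Kx-\tilde y$ differ by at most $C\tau$ outside a set of measure $\tau$. By (4.1), their signs differ only on a set of measure at most $C\tau$. The same is true of the indicator functions in step 2, for any common $\varepsilon\le1$. In the notation of the algorithm, this gives

$$
\|\tilde g-g\|\le C_1\tau,\qquad\|\tilde M-M\|\le C\tau/\varepsilon ,
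$$

where both operators are formed with $\varepsilon=\min(1,\|\tilde g\|)$.

If $\alpha e\le2C_1\tau$, then $\|x^+-x\|\le\|\tilde g\|/\alpha\le C\tau$, and the claim follows. Otherwise $\varepsilon$ is comparable to $e$. With $\bar M$ as in the preceding proof, we then use

$$
x^+-x_\alpha=\tilde M^{-1}\big[(\tilde M-\bar M)(x-x_\alpha)-(\tilde g-g)\big]
$$

together with $\|\tilde M^{-1}\|\le1/\alpha$ and $\|\tilde M-\bar M\|\le\omega(Ce)+C\tau/e$. ∎

If $\omega$ is a Hölder modulus and $\tau$ is small, then $O(\log\log(1/\tau))$ full steps reach the accuracy $O(\tau)$ from a neighborhood of $x_\alpha$ that does not depend on the mesh. In the setting of Theorem 3.1(a), piecewise constant interpolation on a grid of width $h$ gives $\tau=O(h^{\theta'})$ for every $\theta'<\theta$.

**4.3. Dual solution and choice of $\alpha$.** Let $F(\alpha)=\mathcal J_\alpha(x_\alpha)$. The balancing principle of [6] selects, for a weight $\sigma>1$, a zero of

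$$
\alpha F'(\alpha)-(\sigma-1)\|Kx_\alpha-y\|_{L^1}. \tag{4.3}
$$

The local convergence theorem for the associated fixed point iteration assumes a strict sign change of (4.3) from negative to positive [6, Theorem 4.3].

**Corollary 4.4.** *Let $y$ be regular. For every $\alpha>0$, the Fenchel dual of $(\mathcal P)$ has the unique solution $p_\alpha=\operatorname{sign}(y-Kx_\alpha)$, and $|p_\alpha|=1$ almost everywhere. The path $\alpha\mapsto x_\alpha$ is $C^1$ and $F$ is $C^2$. Both are real analytic if $\Phi_y$ is entire. For Lebesgue almost every $\sigma>1$, all positive zeros of (4.3) are simple, and hence are strict sign changes.*

*Proof.* Every dual solution $p$ satisfies $-p\in\partial\|\cdot\|_{L^1}(Kx_\alpha-y)$, and by (4.1) the residual vanishes only on a null set. This gives the first claim. The implicit function theorem applies to $\nabla\Phi_y(x)+\alpha x=0$, and $F'(\alpha)=\frac12\|x_\alpha\|^2$. Finally, by Sard's theorem, almost every $\sigma-1$ is a regular value of the $C^1$ function $\alpha\mapsto\alpha F'(\alpha)/\|Kx_\alpha-y\|_{L^1}$. ∎

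*Remark 4.5.* Inequality (4.1) is the structural condition commonly assumed in bang-bang control [8]. Here it holds at all points and is a consequence of the noise.

The error of Huber smoothing also improves. Up to an additive constant, the Huber functional with threshold $\varepsilon$ is the average of $\Phi_y(x,a)$ over $|a|\le\varepsilon$. The first order term in $a$ cancels, so its gradient at $x_\alpha$ differs from $\nabla\Phi_y(x_\alpha)$ by at most $\varepsilon\omega(\varepsilon)$. By strong convexity, the smoothed Tikhonov minimizer lies within $\varepsilon\omega(\varepsilon)/\alpha$ of $x_\alpha$. For Hilbert–Schmidt $K$ and almost all data this is $O(\varepsilon^2)$, whereas comparing function values gives only $O(\sqrt\varepsilon)$.

## 5. Examples

The operators in the three test problems of [6] are Hilbert–Schmidt. For almost all data, each of the three Tikhonov functionals is therefore entire, and Algorithm 1 converges quadratically. We record what section 3 gives for $y=Kx^\dagger+\xi$ with $\xi$ as in (3.1).

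**5.1. Second derivative.** Here $n=1$, and $K$ maps $L^2$ into $H^2$. The convergence is almost surely superlinear for every $\theta\in(0,1)$. For Brownian noise, $\theta=1/2$ and $r_*=33/14$, which gives every order of convergence below $19/14$.

**5.2. Inverse heat conduction.** Here $n=1$. The Volterra kernel is smooth and vanishes to infinite order on the diagonal, so $K$ maps into $H^s$ for every $s$. Both $r_*$ and $r_0$ tend to $\frac32+\frac1{2\theta}$ as $s\to\infty$. Almost surely, the convergence is superlinear for every $\theta\in(0,1)$ and quadratic for $\theta<1/3$. This remains true if independent integrable impulsive noise of any density and amplitude is added.

**5.3. Inverse source problem in two dimensions.** Here $n=2$, and $K=(-\Delta)^{-1}$ on the unit square maps into $H^2$. For $\theta=1/2$ we have $r_*=43/14>3$, so the convergence is almost surely quadratic. With additional independent integrable impulsive noise, $r_0=23/8$ gives every order below $15/8$.

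## 6. Conclusion

For compact operators, nonsmoothness of the $L^1$ data fitting term is confined to an exceptional set of data. Faster decay of the singular values guarantees more derivatives, up to analyticity in the Hilbert–Schmidt case. For noise of fractional Brownian type and $s>n/2+\theta$, the critical order on $H^s$ is given by (1.1). For regular data, the original problem can be solved by a Newton method without continuation in a smoothing parameter.

We have not determined the smoothness at the endpoint $r_*$, the critical order for $s\le n/2+\theta$, or the growth of the constants as the amplitude of $\xi$ tends to zero. The last question governs the transition to purely impulsive noise. The orders of convergence in section 4 are lower bounds, and the practical performance of Algorithm 1 remains to be tested.

## Appendix A. Proof of Lemma 3.2

Condition on the values of $\xi$ at finitely many points whose distance from $t$ is at least $\varrho$. By (3.1), $\xi(t)$ is then normal with variance at least $c\varrho^{2\theta}$. Write $\mathbb E'$ for this conditional expectation. Fourier inversion and the bound on the normal density give, for $\psi\in\mathcal S_0$ and bounded integrable $f\ge0$,

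$$
\Big|\mathbb E'\psi\Big(\frac{v(t)-\xi(t)}\delta\Big)\Big|\le Ce^{-c(\varrho/\ell)^{2\theta}},\qquad \mathbb E'f\Big(\frac{v(t)-\xi(t)}\delta\Big)\le C\delta\varrho^{-\theta}. \tag{A.1}
$$

Since $\theta<n$, we have $\int_Q(\min_{i<k}|t-t_i|)^{-\theta}dt\le C_kL^d$. Successive conditioning and integration therefore yield

$$
\int_{Q^k}\mathbb E\prod_{i=1}^kf\Big(\frac{v(t_i)-\xi(t_i)}\delta\Big)\,dt_1\cdots dt_k\le CL^n(\delta L^d)^{k-1}\le C\delta^{-1}(\delta L^d)^k. \tag{A.2}
$$

Taking $f=\chi_{[-1,1]}$ and $k$ large, Markov's inequality proves the second assertion.

For the first, write the $2m$th moment of the integral as an integral over $Q^{2m}$, and let $\ell'=\delta^{-\eta/(2n)}\ell$. Join two of the $2m$ points if their distance is at most $\ell'$. By (A.1), configurations with an isolated point contribute at most $C\exp(-c\delta^{-\eta\theta/n})$.

Every other configuration has $k\le m$ connected components. Keep one point from each component and bound the factors at the remaining points by $\|\psi\|_\infty$. Each remaining point lies within $2m\ell'$ of a kept one. We apply (A.2) with $f=|\psi|$ and use $\delta L^d=\ell^n(L/\ell)^d$ and $L\ge\ell$. These configurations then contribute at most

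$$
C\sum_{k=1}^m(\ell')^{n(2m-k)}\delta^{-1}(\delta L^d)^k\le C\delta^{-1-m\eta}A(L)^{2m}.
$$

Since $A(L)\ge\ell^n$, this bound also absorbs the exponentially small term. By Markov's inequality the failure probability is at most $C\delta^{m\eta-1}$, and $m$ is arbitrary. ∎

## Appendix B. Proof of Lemma 3.5

For $\lambda$ in the compact set $\operatorname{supp}\hat\psi\subset\mathbb R\setminus\{0\}$, let

$$
Y_Q(\lambda)=\Big|\int\phi_Q\,e^{i\lambda(u-\xi)/\delta}\Big|^2 .
$$

By Plancherel's theorem,

$$
\int_{\mathbb R}|Z(b)|^2\,db=\delta S,\qquad S=\frac1{2\pi}\int|\lambda\hat\psi(\lambda)|^2\sum_QY_Q(\lambda)\,d\lambda .
$$

We show that $\mathbb ES\ge c\ell^n$ and $\operatorname{Var}S=o(\ell^{2n})$ as $\delta\to0$. Then $\mathbb P(S\ge c\ell^n/2)\to1$, so this event almost surely occurs for infinitely many $\delta$. All estimates below are uniform in $\lambda$.

*The mean.* We have

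$$
\mathbb EY_Q(\lambda)=\iint\phi_Q(t)\phi_Q(t')\cos\Big(\frac{\lambda(u(t)-u(t'))}\delta\Big)e^{-\lambda^2V(t,t')/(2\delta^2)}\,dt\,dt' .
$$

By (3.1), $V(t,t')$ is comparable to $|t-t'|^{2\theta}$. Substitute $t'=t+\ell z$. The exponential then lies between $e^{-C|z|^{2\theta}}$ and $e^{-c|z|^{2\theta}}$, and the cosine is at least $1-C\ell^{\gamma-\theta}|z|^\gamma$. As $\ell/L\to0$, we obtain $\mathbb EY_Q\ge c(L\ell)^n$ for small $\delta$. There are $|\Omega_0|L^{-n}$ cubes, so $\mathbb ES\ge c\ell^n$.

*Nearby cubes.* For four points let $\varrho=\max_i\min_{j\ne i}|t_i-t_j|$. By (3.1),

$$
\operatorname{Var}\big(\xi(t_1)-\xi(t_2)+\xi(t_3)-\xi(t_4)\big)\ge c\varrho^{2\theta}.
$$

The quadruples in $Q^4$ with $\varrho\le k\ell$ form at most two clusters and have measure at most $C(Lk\ell)^{2n}$. Therefore

$$
\mathbb EY_Q^2\le C\sum_{k\ge1}(Lk\ell)^{2n}e^{-c(k-1)^{2\theta}}\le C(L\ell)^{2n}.
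$$

Fix $\varepsilon>0$. By the Cauchy–Schwarz inequality, the pairs of cubes at distance less than $\varepsilon$ contribute at most $C(\varepsilon+L)^n\ell^{2n}$ to $\operatorname{Var}S$.

*Distant cubes.* Let $Q,Q'$ have distance at least $\varepsilon$, and let $t_1,t_2\in Q$ and $t_3,t_4\in Q'$. Put $U=\lambda(\xi(t_1)-\xi(t_2))/\delta$ and $U'=\lambda'(\xi(t_3)-\xi(t_4))/\delta$. The covariance of the two increments of $\xi$ is a mixed second difference of $-V/2$, and so has modulus at most $C_\varepsilon|t_1-t_2||t_3-t_4|$. Hence

$$
|\mathbb EUU'|\le C_\varepsilon L^{2-2\theta}(\mathbb EU^2+\mathbb EU'^2).
$$

For small $\delta$ this implies

$$
\big|\mathbb Ee^{i(U+U')}-\mathbb Ee^{iU}\,\mathbb Ee^{iU'}\big|\le C_\varepsilon L^{2-2\theta}e^{-(\mathbb EU^2+\mathbb EU'^2)/4}.
$$

Integration gives $|\operatorname{Cov}(Y_Q(\lambda),Y_{Q'}(\lambda'))|\le C_\varepsilon L^{2-2\theta}(L\ell)^{2n}$, so the distant pairs contribute $o(\ell^{2n})$.

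Altogether, $\limsup_{\delta\to0}\ell^{-2n}\operatorname{Var}S\le C\varepsilon^n$ for every $\varepsilon>0$. ∎
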